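# Minimax Rates for Nonparametric Network Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately the network and momentum functions of a nonparametric network autoregression can be recovered on a compact interval from $N$ nodes and $T$ periods. Both functions have Hölder smoothness $\mu>1/2$. Under moment conditions and a positive continuous error density, a recursive estimator of the momentum function attains Stone's $L^2$ and sup-norm rates with sample size $NT$ on every network. For the network function, it attains these rates with $T\|W\|_F^2$ in place of $NT$, provided that the row-normalized adjacency matrix $W$ has bounded operator norm and the network is not extremely dense. Matching lower bounds hold for Gaussian errors. No stationarity, contraction or Gram eigenvalue condition is needed. For Gaussian errors and bounded functions, we also find the minimax $L^2$ rate of the network function on every network, ignoring its level and up to powers of $\ln(NT)$. It is the root $\delta$ of $T\ln\det(I+\delta^2W^\top W)=\delta^{-1/\mu}$.

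Keywords: *Network autoregression, Minimax rate, Uniform convergence, Effective sample size.*

JEL Classification: C14, C32

## 1 Introduction

Network autoregressions describe how outcomes travel along known links. The linear model of Zhu et al. (2017) and the parametric nonlinear models of Armillotta and Fokianos (2023) fix the form of this transmission in advance. Yang, Song and Yu (n.d.), henceforth YSY, leave it unspecified. In their model, a node responds to the average of an unknown *network function* $f_1$ over its neighbors' lagged outcomes, and to an unknown *momentum function* $f_2$ of its own lag.

The main estimation result of YSY, their Theorem 2, concerns sieve least squares with $J$ basis functions. It bounds the $L^2$ and uniform errors by
$$
\underline\nu^{-1/2}\Big(\sqrt{J/(NT)}+J^{-\mu}\Big)\quad\text{and}\quad \zeta_{0,J}\,\underline\nu^{-1/2}\Big(\sqrt{\ln J/(NT)}+J^{-\mu}\Big).
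$$
Here $\zeta_{0,J}\asymp\sqrt J$ for splines, and $\underline\nu$ is the smallest eigenvalue of a population Gram matrix. The result requires contractive dynamics and, for fixed $T$, slowly growing neighborhoods. YSY point out that the uniform bound is not optimal. They examine $\underline\nu$ by simulation, so the dependence of either rate on the network is left open.

Related questions have been answered in other models. Stone (1982) found the optimal rates for independent data, and Chen and Christensen (2015) attained the uniform rate under weak dependence. Wang et al. (2023) obtained minimax rates for interaction kernels from independent samples under a coercivity condition. In linear network models, large degrees are known to slow estimation (Lee, 2004). The Frobenius norm of the weight matrix enters the lower bounds of Hayes and Levin (2024) and the rates of Lyu et al. (2026), both for finitely many coefficients.

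We prove three results, all for losses on a compact interval and smoothness $\mu>1/2$.

1. Theorem 1 removes both $\underline\nu$ and the inflation of the uniform bias. It needs moment conditions and a positive continuous error density, and allows any $T\ge1$. For $f_2$ it covers every network. For $f_1$ it requires a lower bound on an explicit spectral quantity.
2. Theorem 2 gives lower bounds for Gaussian errors. They match Theorem 1 for $f_2$, and for $f_1$ when $W$ has bounded operator norm. In particular, Stone's rate in $NT$ is unattainable for $f_1$ once the harmonic mean out-degree diverges.
3. Theorem 3 covers all networks, including those dominated by hubs. For Gaussian errors and bounded functions, it shows that $T$ and the singular values of $W$ determine the minimax $L^2$ rate of $f_1$, modulo constants and up to logarithmic factors.

Our estimator builds on the predictable weights of Deshpande et al. (2018) and Khamaru et al. (2021) for adaptive linear regression. We run a constrained proximal recursion in a function space, with the loss of Huber (1964). In place of near-epoch dependence, the proofs use the splitting device of Nummelin (1978).

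Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

*Notation.* For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Hilbert–Schmidt norm. The $j$th unit vector is $e_j$, and $\langle y\rangle=(1+y^2)^{1/2}$. Functions act on vectors coordinatewise. Fix an integer $y_0\ge1$. The norms $\|u\|_2$ and $\|u\|_\infty$ are taken over $[-y_0,y_0]$, and $\|u\|_\circ=\min_{a\in\mathbb R}\|u-a\|_2$. The Hölder space $C^\mu(\mathbb R)$ consists of functions with bounded derivatives of orders $0,\dots,\lceil\mu\rceil-1$, the last being Hölder continuous with exponent $\mu-\lceil\mu\rceil+1$. Positive constants $c,C$ do not depend on $N$, $T$ or $W$.

## 2 Model and estimation procedure

### 2.1 Model and regularity conditions

Let $W$ be a known nonnegative $N\times N$ matrix with zero diagonal and unit row sums. Its singular values $s_1\ge\dots\ge s_N$ satisfy $1\le s_1^2\le\|W\|_F^2\le N$. For a row-normalized adjacency matrix, $\|W\|_F^2=N/\bar d$, where $\bar d$ is the harmonic mean out-degree. The model is
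$$
\mathbb Y_t=Wf_1(\mathbb Y_{t-1})+f_2(\mathbb Y_{t-1})+\mathbb Z\gamma+\mathcal E_t,\qquad t=0,\dots,T, \tag{1}
$$
with $f_1(0)=f_2(0)=0$. The matrix $\mathbb Z$ has known rows $Z_i^\top$ of fixed dimension $d_Z$. We observe $\mathbb Y_0,\dots,\mathbb Y_T$. The starting value $\mathbb Y_{-1}$ is unobserved and need not have the stationary law.

**Assumption 1.** *The errors $\epsilon_{it}$ are i.i.d. and independent of $\mathbb Y_{-1}$. They have mean zero, variance $\sigma^2$, a finite fourth moment and a positive continuous density $g$.*

**Assumption 2.** *For some $\mu>1/2$, $\omega_1\ge0$ and $\omega>\mu+\omega_1$, the $C^\mu(\mathbb R)$ norms of $f_1\langle\cdot\rangle^{-\omega_1}$ and $f_2\langle\cdot\rangle^{-\omega_1}$ are at most $R$. Also $\|\gamma\|\le R$, $\max_i\|Z_i\|\le R$ and $\max_{i,\,0\le t\le T}\mathbb E|Y_{it}|^{2\omega}\le R'$.*

Assumption 1 is the error condition of YSY. Assumption 2 combines their moment condition with the weighted Hölder condition that they offer as sufficient for sieve approximation. It allows unbounded functions, including linear ones.

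We write $\mathcal P_G$ for the class of laws with $N(0,\sigma^2)$ errors and $\omega_1=0$. There the moment condition holds automatically for a suitable $R'$.

### 2.2 Recursive estimation

Define
$$
\mathcal I=\sum_{k=1}^N\frac{s_k^2}{1+s_k^2},\qquad n_1=T\mathcal I,\qquad n_2=NT .
$$
Choose a noninteger $\alpha\in(0,\mu-1/2)$ and $\omega_0\in(\omega_1+1/2,\omega-\alpha)$. Let $\mathcal H_0$ be the Hilbert space of functions $u$ normed by the Sobolev $H^{\alpha+1/2}(\mathbb R)$ norm of $u\langle\cdot\rangle^{-\omega_0}$. On $\mathcal H=\mathcal H_0\oplus\mathcal H_0\oplus\mathbb R^{d_Z}$, define
$$
X_tu=Wu_1(\mathbb Y_{t-1})+u_2(\mathbb Y_{t-1})+\mathbb Zu_3,\qquad u=(u_1,u_2,u_3).
$$
Then $\mathbb Y_t=X_t\theta+\mathcal E_t$, where $\theta=(f_1,f_2,\gamma)$.

Fix $\ell\in\{1,2\}$, a bandwidth $h$ and a penalty $\lambda$. Let $\mathsf K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\mu\rceil-1$. The grid consists of the multiples of $h$ in $[-y_0-1,y_0+1]$. For a grid point $y\ne0$, put
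$$
\psi_y(x)=h^{-1}\big\{\mathsf K((x-y)/h)-\mathsf K(x/h)\big\},
$$
and define $\phi\in\mathcal H$ by $\langle\phi,u\rangle=\int\psi_yu_\ell$. Then $\langle\phi,\theta\rangle=f_\ell(y)+O(h^\mu)$.

Let $\kappa=\ln n_\ell$, $\chi(x)=\max\{-\kappa,\min(x,\kappa)\}$ and $\varrho(x)=\int_0^x\chi$. Starting from $v_0=0\in\mathcal H$, compute for $t=1,\dots,T$
$$
v_t=\underset{\langle\phi,v\rangle=1}{\arg\min}\ \Big\{\sum_{i=1}^N\varrho\big((X_tv)_i\big)+\frac\lambda2\|v-v_{t-1}\|^2\Big\},\qquad a_t=\chi(X_tv_t). \tag{2}
$$
Each step is a strongly convex problem, and reduces to finite dimension because $X_t$ has finite rank. Put
$$
S_t=\sum_{s\le t}a_s^\top X_sv_s+\frac\lambda2\|v_t\|^2+\frac\lambda2\sum_{s\le t}\|v_s-v_{s-1}\|^2 .
$$
Let $\tau$ be the first maximizer of $S_t$ over $1\le t\le T$, and let $S=S_\tau$. The estimator is
$$
\widehat f_\ell(y)=S^{-1}\sum_{t\le\tau}a_t^\top\mathbb Y_t,\qquad \widehat f_\ell(0)=0 .
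$$
On each interval $[kh,(k+1)h)$ that meets $[-y_0,y_0]$, we interpolate by the polynomial through the $\lceil\mu\rceil$ consecutive grid points starting at $kh$.

## 3 Asymptotic properties

Limits are taken as $NT\to\infty$, so either $N$ or $T$ may stay fixed. All $O_p$ statements are uniform over the networks and laws that satisfy the assumptions with fixed constants and fixed $g$. The next condition is used only for $f_1$ in Theorem 1.

**Assumption 3.** *Either (a) $\mathcal I\ge cN^\vartheta$ for some $\vartheta>1/(2\mu)$, or (b) the law belongs to $\mathcal P_G$ and $\mathcal I\ge c\ln N$.*

Under (a), we choose $\alpha$ so that $2\alpha+1\ge1/\vartheta$. If $s_1$ is bounded, as it is when $W$ has bounded column sums, then $\mathcal I\asymp N/\bar d$. Condition (a) then allows $\bar d$ of order $N^{1-\vartheta}$, and (b) allows order $N/\ln N$. Every fixed network satisfies (a).

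**Theorem 1.** *Suppose that Assumptions 1–2 hold and, if $\ell=1$, that Assumption 3 holds.*

*(i) With $\lambda=1$ and $h=n_\ell^{-1/(2\mu+1)}$,*
$$\|\widehat f_\ell-f_\ell\|_2=O_p\big(n_\ell^{-\mu/(2\mu+1)}\big).$$

*(ii) With $\lambda=\ln n_\ell$ and $h=(\ln n_\ell/n_\ell)^{1/(2\mu+1)}$,*
$$\|\widehat f_\ell-f_\ell\|_\infty=O_p\big((\ln n_\ell/n_\ell)^{\mu/(2\mu+1)}\big).$$

Even when $\underline\nu\asymp1$, the uniform bound of YSY for splines is at best $(\ln(NT)/(NT))^{(2\mu-1)/(4\mu)}$. Theorem 1 raises the exponent to $\mu/(2\mu+1)$ for $f_2$, and for $f_1$ whenever $\mathcal I\asymp N$. For example, at $\mu=1$ the exponent rises from $1/4$ to $1/3$.

For the lower bounds, let $\bar n_1=T\|W\|_F^2$ and $\bar n_2=NT$. Infima are over all estimators.

**Theorem 2.** *Let $\ell\in\{1,2\}$. For every $W$ and $T$ with $\bar n_\ell\ge C$,*
$$
\inf_{\tilde f}\sup_{\mathcal P_G}\mathbb P\big(\|\tilde f-f_\ell\|_\circ\ge c\,\bar n_\ell^{-\mu/(2\mu+1)}\big)\ge\tfrac12,
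$$
$$
\inf_{\tilde f}\sup_{\mathcal P_G}\mathbb P\big(\|\tilde f-f_\ell\|_\infty\ge c\,(\ln\bar n_\ell/\bar n_\ell)^{\mu/(2\mu+1)}\big)\ge\tfrac12 .
$$
*The suprema may be restricted to stationary laws and, if $\mu\ge1$, to functions whose Lipschitz constants sum to less than one.*

Thus the rates for $f_2$ in Theorem 1 cannot be improved on any network. Those for $f_1$ cannot be improved when $\mathcal I\asymp\|W\|_F^2$, in which case the effective sample size is $NT/\bar d$.

Hubs produce large singular values and can make $\mathcal I$ much smaller than $\|W\|_F^2$. To cover them, let $\delta_*$ be the unique positive root of
$$
T\sum_{k=1}^N\ln(1+\delta^2s_k^2)=\delta^{-1/\mu}. \tag{3}
$$
Since $s_1\ge1$ and $\|W\|_F^2\le N$, we have $(NT)^{-\mu/(2\mu+1)}\le\delta_*\le2$.

**Theorem 3.** *Let $\Lambda=\ln(NT)$, and let $W$ and $T\ge1$ be arbitrary.*

*(i) There is an estimator with $\|\tilde f_1-f_1\|_\circ=O_p(\delta_*\Lambda^{2+10\mu})$, uniformly over $\mathcal P_G$.*

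*(ii) $\inf_{\tilde f}\sup_{\mathcal P_G}\mathbb P\big(\|\tilde f-f_1\|_\circ\ge c\,\delta_*\Lambda^{-\mu-1/2}\big)\ge1/2$.*

**Remark 1.** Consider $q$ disjoint undirected stars with $k$ leaves each. The nonzero singular values are $\sqrt k$ and $1/\sqrt k$, each repeated $q$ times. Up to logarithms,
$$\delta_*=\max\{(NT)^{-\mu/(2\mu+1)},(qT)^{-\mu}\}.$$
Additional followers help until the error reaches that of interpolating $f_1$ from the $qT$ hub outcomes.

**Remark 2.** The block model simulated by YSY has degrees of order $N^{3/4}$, so $\bar n_1\asymp TN^{1/4}$. Their Table 2 is consistent with this. For DGP 4 and $J=4$, the integrated mean squared error for $f_1$ falls from 0.366 to 0.175 when $T$ doubles. When $N$ doubles it falls only to 0.306, a ratio close to $2^{-1/4}$.

**Remark 3.** Our results sharpen the rates in parts (i) and (ii) of YSY's Theorem 2, but do not contain that theorem. They concern different estimators, tuned with knowledge of $\mu$, and compact intervals instead of weighted losses on $\mathbb R$. We do not claim that the conditions of YSY imply Assumption 3, and we derive no limit distribution.

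## 4 Conclusion

Under Assumptions 1–2, the momentum function can be estimated at the rates available from $NT$ independent observations, whatever the network. For the network function, the effective sample size is $NT/\bar d$ when $s_1$ is bounded and Assumption 3 holds. In the bounded Gaussian model, equation (3) gives the $L^2$ rate modulo constants on every network, up to logarithms. The exact logarithmic factors and the uniform rate on networks dominated by hubs remain open.

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011), 'Improved algorithms for linear stochastic bandits', *Advances in Neural Information Processing Systems* **24**.

Armillotta, M. and Fokianos, K. (2023), 'Nonlinear network autoregression', *Annals of Statistics* **51**, 2526–2552.

Brown, R. L., Durbin, J. and Evans, J. M. (1975), 'Techniques for testing the constancy of regression relationships over time', *Journal of the Royal Statistical Society B* **37**, 149–192.

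Chen, X. and Christensen, T. M. (2015), 'Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions', *Journal of Econometrics* **188**, 447–465.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018), 'Accurate inference for adaptive linear models', *International Conference on Machine Learning*. arXiv:1712.06695.

Hayes, A. and Levin, K. (2024), 'Minimax rates for the linear-in-means model reveal an identifiability-estimability gap'. arXiv:2410.10772.

Huber, P. J. (1964), 'Robust estimation of a location parameter', *Annals of Mathematical Statistics* **35**, 73–101.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021), 'Near-optimal inference in adaptive linear regression'. arXiv:2107.02266.

Lai, T. L. and Wei, C. Z. (1982), 'Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems', *Annals of Statistics* **10**, 154–166.

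Lee, L.-F. (2004), 'Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models', *Econometrica* **72**, 1899–1925.

Lyu, Q., Zhang, X., Li, G. and Wang, D. (2026), 'Reduced-rank network autoregression with grouped edge effects'. arXiv:2601.01510.

Nummelin, E. (1978), 'A splitting technique for Harris recurrent Markov chains', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **43**, 309–318.

Pinelis, I. (1994), 'Optimum bounds for the distributions of martingales in Banach spaces', *Annals of Probability* **22**, 1679–1706.

Stone, C. J. (1982), 'Optimal global rates of convergence for nonparametric regression', *Annals of Statistics* **10**, 1040–1053.

Triebel, H. (1992), *Theory of Function Spaces II*, Birkhäuser.

Tropp, J. A. (2011), 'Freedman's inequality for matrix martingales', *Electronic Communications in Probability* **16**, 262–270.

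Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wang, X., Seroussi, I. and Lu, F. (2023), 'Optimal minimax rate of learning nonlocal interaction kernels'. arXiv:2311.16852.

Yang, Z., Song, X. and Yu, J. (n.d.), 'Nonparametric network vector autoregression'. Manuscript.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017), 'Network vector autoregression', *Annals of Statistics* **45**, 1096–1123.

# Appendix

## A Some Lemmas

We use four known facts. The first two follow from the cited results by stopping.

**Fact 1** (Pinelis, 1994, Theorem 3.4). Let $D_k$ be martingale differences in a separable Hilbert space, with predictable bounds $\|D_k\|\le A_k$. For $a,b>0$ and $x\ge1$,
$$
\mathbb P\Big(\max_k\Big\|\sum_{j\le k}D_j\Big\|>C(b\sqrt x+ax),\ \max_kA_k\le a,\ \sum_k\mathbb E_{k-1}\|D_k\|^2\le b^2\Big)\le2e^{-x}.
$$

**Fact 2** (Tropp, 2011, Corollary 1.3). The same inequality holds for $d_1\times d_2$ matrices in operator norm, with right side $(d_1+d_2)e^{-x}$. Here $b^2$ bounds the norms of both $\sum\mathbb E_{k-1}D_kD_k^\top$ and $\sum\mathbb E_{k-1}D_k^\top D_k$.

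**Fact 3** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $x_k$ be predictable vectors, and let $\epsilon_k$ be conditionally centered Gaussian with variance at most $\varsigma^2$. Put $\mathbf V=\eta I+\sum x_kx_k^\top$ with $\eta>0$. With probability at least $1-\varepsilon$,
$$\Big\|\mathbf V^{-1/2}\sum x_k\epsilon_k\Big\|^2\le\varsigma^2\{\ln\det(\mathbf V/\eta)+2\ln(1/\varepsilon)\}.$$

**Fact 4.** Let $g$ be Gaussian, with orthonormal Hermite polynomials $\mathsf h_l$. Their generating function gives
$$\mathbb Eu(m+\epsilon)=\sum_{l\ge0}\frac{(m/\sigma)^l}{\sqrt{l!}}\int u\,\mathsf h_l\,g .$$
By the Cauchy–Schwarz inequality, the terms with $l\ge L$ sum to at most $\|u\|_{L^2(g)}e^{m^2/(2\sigma^2)}|m/\sigma|^L/\sqrt{L!}$ in absolute value.

**Lemma 1.** *Under Assumption 2, $\|\theta\|\le C$. Every $u\in\mathcal H_0$ satisfies $|u(y)|\le C\langle y\rangle^{\omega_0}\|u\|$. For each integer $L\ge1$ there is a linear map $P_L$ of rank at most $CL$ such that*
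$$|u(y)-P_Lu(y)|\le CL^{-\alpha}\langle y\rangle^\omega\|u\|.$$

*Proof.* We use two standard embeddings (Triebel, 1992). The first is $H^{\alpha+1/2}\subset C^\alpha$. The second bounds the squared $H^{\alpha+1/2}$ norm by $C$ times the sum of the squared $C^\mu$ norms on the intervals $[k-1,k+1]$, for integer $k$. For $f_\ell\langle\cdot\rangle^{-\omega_0}$ these norms are $O(\langle k\rangle^{\omega_1-\omega_0})$, which is square summable. This proves the first two claims.

Define $\eta>0$ by $\omega_0+\alpha(1+\eta)=\omega$. For $k\ge0$, split each half of $\{2^k-1\le|y|<2^{k+1}-1\}$ into $\lfloor L2^{-k\eta}\rfloor$ equal cells. Approximate $u\langle\cdot\rangle^{-\omega_0}$ by a Taylor polynomial of degree $\lfloor\alpha\rfloor$ on each cell, or by zero if there are no cells. In both cases the error is at most $C(2^{k(1+\eta)}/L)^\alpha\|u\|$. There are at most $CL$ cells. Multiplying by $\langle y\rangle^{\omega_0}$ defines $P_Lu$. □

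**Splitting.** Write $m_t=\mathbb Y_t-\mathcal E_t$ and $\mathcal U=[-y_0-2,y_0+2]$. For $M>0$, let
$$p=\tfrac12|\mathcal U|\min\{g(y-m):y\in\mathcal U,\ |m|\le M\}\in(0,\tfrac12].$$
If $|m|\le M$, then $g(\cdot-m)$ is a mixture of the uniform density on $\mathcal U$, with weight $p$, and a residual density. For $t=1,\dots,T$, we may therefore generate $\mathbb Y_{t-1}$ from the past as follows, independently across nodes.

1. Mark node $j$ with probability $p\mathbf 1\{|m_{j,t-1}|\le M\}$, and let $\xi_{jt}$ indicate the mark.
2. Draw the outcomes of the unmarked nodes from their conditional laws.
3. Draw i.i.d. uniform variables $U_{1t},\dots,U_{Nt}$ on $\mathcal U$, and set $Y_{j,t-1}=U_{jt}$ at the marked nodes.

Let $\mathcal G_t$ be the $\sigma$-field of everything drawn before step 3, and let $\bar X_t=\mathbb E[X_t\mid\mathcal G_t]$. This construction is used only in the proofs.

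**Lemma 2.** *Let $b_j\in[0,1]$ be nonrandom and $n=T\sum_jb_j$. Under Assumptions 1–2,*
$$\mathbb P\Big(\sum_{j,t}b_j\xi_{jt}<pn/4\Big)\le C/M+16/(pn).$$

*Proof.* Since $2\omega>1$, we have $\mathbb E|m_{jt}|\le C$. By Markov's inequality, $\sum b_j\mathbf 1\{|m_{j,t-1}|\le M\}\ge n/2$ except with probability $C/M$. The martingale $\sum b_j(\xi_{jt}-p\mathbf 1\{|m_{j,t-1}|\le M\})$ has variance at most $pn$. Apply Chebyshev's inequality. □

In Lemmas 3–5 we assume the conditions of Theorem 1, with either choice of $(\lambda,h)$, and take $n=n_\ell$ large. Put $Q=(I+WW^\top)^{-1/2}$. Let $b_j=\|QWe_j\|^2$ if $\ell=1$, and $b_j=1$ if $\ell=2$. In both cases $b_j\le1$ and $T\sum b_j=n$. Fix $\varepsilon>0$, and choose $M$ so that the bound in Lemma 2 is at most $\varepsilon$ for large $n$. Constants may now depend on $\varepsilon$.

The next lemma constructs vectors that separate $f_\ell$ from the rest of the model.

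**Lemma 3.** *There are $\mathcal G_t$-measurable matrices $C_t$ with $\|C_t\|\le2$, whose columns $c_{jt}$ vanish at unmarked nodes, and numbers $d_{jt}\ge0$, such that:*

*(i) $\|c_{jt}\|^2+\|W^\top c_{jt}\|^2+\|\bar X_t^*c_{jt}\|^2\le Cb_j$;*

*(ii) $(e_j^\top W^\top c_{jt},\,e_j^\top c_{jt})$ equals $(d_{jt},0)$ if $\ell=1$, and $(0,d_{jt})$ if $\ell=2$;*

*(iii) $\sum_{j,t}d_{jt}\ge pn/16$ with probability at least $1-2\varepsilon$.*

*Proof.* We first construct a $\mathcal G_t$-measurable matrix of norm at most 2, with columns $\tilde c_{jt}$. These will satisfy (ii) with some $\tilde d_{jt}\in[0,b_j]$, the bound $\|\tilde c_{jt}\|+\|W^\top\tilde c_{jt}\|\le3\sqrt{b_j}$, and
$$
\sum_j(b_j-\tilde d_{jt})\le\frac p8\sum_jb_j,\qquad \mathbb E\sum_j\|\bar X_t^*\tilde c_{jt}\|^2\le C\sum_jb_j . \tag{4}
$$
Lemma 1 and Jensen's inequality give $\mathbb E\|\bar X_t^*e_j\|^2\le C$. Also $\|W^\top e_j\|\le1$ and $w_{jj}=0$. For $\ell=2$, we can therefore take $\tilde c_{jt}=e_j$.

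For $\ell=1$, let $\Pi$ be a $\mathcal G_t$-measurable orthogonal projection of rank at most $p\mathcal I/8$. Set
$$B=Q(I-\Pi)QW,\qquad \tilde c_{jt}=Be_j-B_{jj}e_j .$$
Then $\|B\|\le1$, and both $\|Be_j\|$ and $\|W^\top Be_j\|$ are at most $\sqrt{b_j}$. Because $w_{jj}=0$, property (ii) holds with $\tilde d_{jt}=b_j-\|\Pi QWe_j\|^2$. The first part of (4) follows from $\|\Pi QW\|_F^2\le\operatorname{rank}\Pi$. As $B_{jj}^2\le b_j$, the second part follows once $\Pi$ is chosen so that
$$
\mathbb E\|B^\top\bar X_t\|_F^2\le C\mathcal I. \tag{5}
$$
If $\mathcal I$ is below a sufficiently large constant, Assumption 3 bounds $N$, and $\Pi=0$ suffices. Otherwise take $L=\lfloor c\mathcal I\rfloor\ge1$, with $c$ small enough that the ranks below are at most $p\mathcal I/8$.

*Under Assumption 3(a).* Define $X_t^L$ by replacing $u_1,u_2$ with $P_Lu_1,P_Lu_2$ in $X_t$. The operator $\bar X_t^L=\mathbb E[X_t^L\mid\mathcal G_t]$ factors through $(P_Lu_1,P_Lu_2,u_3)$, so its rank is at most $CL+d_Z$. Let $\Pi$ project onto the range of $Q\bar X_t^L$. Then $B^\top\bar X_t^L=0$. By Lemma 1 and the moment condition, the left side of (5) is at most
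$$CNL^{-2\alpha}\le C\mathcal I^{1/\vartheta-2\alpha}\le C\mathcal I.$$

*Under Assumption 3(b).* Let $\check X_t$ be the expectation of $X_t$ given the past before step 1. The means $m_{j,t-1}$ are bounded. Truncating the series in Fact 4 gives an operator $\check X_t^L$ of rank at most $2L+d_Z$ with
$$\|\check X_t-\check X_t^L\|_F^2\le NC^L/L!\le C,$$
because $L\ge c\ln N$. Let $\Pi$ project onto the range of $Q\check X_t^L$. Then $B$ depends only on the past and $\|B^\top\check X_t\|_F^2\le C$. Conditional independence across nodes gives
$$\mathbb E\|B^\top(X_t-\check X_t)\|_F^2\le C\,\mathbb E(\|W^\top B\|_F^2+\|B\|_F^2)\le C\mathcal I.$$
Jensen's inequality yields (5).

Finally, keep $(\tilde c_{jt},\tilde d_{jt})$ when $j$ is marked and $\|\bar X_t^*\tilde c_{jt}\|^2\le Ab_j$, and replace the pair by zero otherwise. On the event that $\sum b_j\xi_{jt}\ge pn/4$,
$$\sum d_{jt}\ge pn/4-pn/8-A^{-1}\sum\|\bar X_t^*\tilde c_{jt}\|^2 .$$
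For a large constant $A$, (iii) follows from (4) and Markov's inequality. □

For $1\le x\le\ln n$, put $s_0=c_0nh\lambda/(\lambda+x)$, where $c_0$ is a small constant.

**Lemma 4.** *There is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge1-3\varepsilon$, not depending on $y$ or $x$, such that at every grid point $y\ne0$,*
$$\mathbb P(\mathcal A,\ S\le s_0)\le Ce^{-x}+C/(nh).$$

*Proof.* Let $\psi=|\mathcal U|\psi_y$. For $U$ uniform on $\mathcal U$,
$$\mathbb E\psi(U)=0,\quad \mathbb E\psi(U)u(U)=\int\psi_yu,\quad |\psi|\le C/h,\quad \mathbb E\psi(U)^2\le C/h .$$
We test the recursion against the instruments $z_t=\sum_j\psi(U_{jt})c_{jt}$.

*Step 1: size of the instruments.* Given $\mathcal G_t$, the quadratic form $\|z_t\|^2$ has mean at most $C\|C_t\|_F^2/h$. Its variance is at most $C\|C_t^\top C_t\|_F^2/h^3\le C\|C_t\|_F^2/h^3$. Also $\sum_t\|C_t\|_F^2\le Cn$.

Let $\rho_{it}\le2$ be the norm of row $i$ of $C_t$. Hoeffding's inequality gives
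$$\mathbb P(|z_{it}|>\kappa/h\mid\mathcal G_t)\le2\exp(-c\kappa^2/\rho_{it}^2)\le\rho_{it}^2n^{-2}.$$
By Chebyshev's inequality and a union bound, except with probability $C/(nh)$,
$$
\sum_t\|z_t\|^2\le Cn/h,\qquad \max_{i,t}|z_{it}|\le\kappa/h. \tag{6}
$$

*Step 2: decomposition.* Let $k_y\in\mathcal H_0$ represent evaluation at $y$, and put $k_{it}=\xi_{it}(k_{U_{it}}-\mathbb Ek_U)$. Then $\|k_{it}\|\le C$. With
$$G_{ijt}=\big((W^\top c_{jt})_i\,k_{it},\ (c_{jt})_i\,k_{it},\ 0\big)\in\mathcal H,$$
we have $X_t^*c_{jt}=\bar X_t^*c_{jt}+\sum_iG_{ijt}$. Lemma 3(ii) gives $\mathbb E[\psi(U_{jt})G_{jjt}\mid\mathcal G_t]=d_{jt}\phi$.

Put $G_{jt}^-=\sum_{i<j}G_{ijt}$, $G_{jt}^+=\sum_{i>j}G_{ijt}$ and $\zeta_t=X_t^*z_t-\sum_jd_{jt}\phi$. Then
$$
\zeta_t=\sum_j\big\{\psi(U_{jt})(\bar X_t^*c_{jt}+G_{jjt})-d_{jt}\phi\big\}+\sum_j\psi(U_{jt})G_{jt}^-+\sum_j\psi(U_{jt})G_{jt}^+ . \tag{7}
$$
Given $\mathcal G_t$, the $G_{ijt}$ are centered and independent over $i$. By Lemma 3(i), $\mathbb E\|G_{jt}^\pm\|^2\le Cb_j$ and $\mathbb E\|G_{jt}^\pm\|^4\le Cb_j^2$. Let $\mathcal A$ be the event that the inequality in Lemma 3(iii) holds and that, for both signs,
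$$\sum_{j,t}\big(\|G_{jt}^\pm\|^2+\|G_{jt}^\pm\|^4\big)\le Cn.$$
For large $C$, Markov's inequality gives $\mathbb P(\mathcal A)\ge1-3\varepsilon$. The event does not involve $y$ or $x$.

*Step 3: concentration.* The element
$$\bar v_t=\sqrt{\lambda/(2s_0)}\;v_{t-1}\mathbf 1\{\lambda\|v_{t-1}\|^2\le2s_0\}$$
is $\mathcal G_t$-measurable and has norm at most one. Consider
$$\boldsymbol\zeta=\Big(\zeta_1,\dots,\zeta_T,\ \sum_t\langle\zeta_t,\bar v_t\rangle\Big)\in\mathcal H^T\oplus\mathbb R .$$
By (7), it is a sum of three martingales. For the first two, reveal the $U_{jt}$ within each period in increasing order of $j$. For the third, reveal them in decreasing order.

On $\mathcal A$, each martingale has total conditional variance at most $Cn/h$ and predictable increment bounds at most $Cn^{1/4}/h$. Since $\mu>1/2$, we have $x\le\sqrt n\,h$ for large $n$. By Fact 1, outside a subset of $\mathcal A$ of probability at most $6e^{-x}$,
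$$
\|\boldsymbol\zeta\|\le C\sqrt{xn/h}. \tag{8}
$$

*Step 4: conclusion.* Suppose that $\mathcal A$, (6) and (8) hold and that $S\le s_0$. Since $\langle\phi,v_t\rangle=1$,
$$
pn/16\le\sum_{j,t}d_{jt}=\sum_tz_t^\top X_tv_t-\sum_t\langle\zeta_t,v_t-v_{t-1}\rangle-\sum_t\langle\zeta_t,v_{t-1}\rangle .
$$
We have $\sum_{i,t}\min\{(X_tv_t)_i^2,\ \kappa|(X_tv_t)_i|\}\le S$. Splitting the entries according to whether they exceed $\kappa$ in absolute value, (6) bounds the first sum on the right by $C\sqrt{ns_0/h}+s_0/h$.

Because $S=\max_tS_t$, both $\lambda\sum_t\|v_t-v_{t-1}\|^2$ and $\lambda\max_t\|v_t\|^2$ are at most $2s_0$. Each remaining sum is therefore at most $\|\boldsymbol\zeta\|\sqrt{2s_0/\lambda}$ in absolute value. Hence
$$pn/16\le C\sqrt{ns_0/h}\,\big(1+\sqrt{x/\lambda}\big)+s_0/h\le C\sqrt{c_0}\,n,$$
which is false for small $c_0$. □

**Lemma 5.** *At every grid point $y\neq0$,*
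$$\mathbb P\Big(S\ge s_0,\ \max_t\Big|\sum_{s\le t}a_s^\top\mathcal E_s\Big|>CS\sqrt{x/s_0}\Big)\le Ce^{-x}+\frac{C\ln^5n}{nh}.$$

*Proof.* We use the filtration that reveals the original errors one at a time. The weights $a_{it}$ are predictable for it.

Fix $k\ge0$, and put $\bar s=2^ks_0$ and $\bar u=\sqrt{\bar s/(x+k)}$. Set the weights to zero as soon as their running sum of squares would exceed $2\bar s$. This changes nothing on $\{\bar s\le S<2\bar s\}$, since $\sum a_{it}^2\le S$.

The probability that some $|a_{it}\epsilon_{it}|$ exceeds $\bar u$ is at most $C\kappa^2\bar s/\bar u^4=C\kappa^2(x+k)^2/\bar s$. After truncation at $\bar u$, the absolute conditional means sum to at most $2\sigma^2\bar s/\bar u$. Fact 1 then bounds all truncated partial sums by
$$C\sqrt{\bar s(x+k)}\le C\bar s\sqrt{x/s_0},$$
except with probability $2e^{-x-k}$. Sum over $k$ and use $s_0\ge cnh/\ln n$. □

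The last lemma is used for the lower bounds.

**Lemma 6.** *Let the errors be Gaussian, $f_2=0$ and $\gamma=0$. Let $f_1=f$ be supported in $[0,1]$ and bounded. Suppose that*
$$\sup_m\mathbb Ef(m+\epsilon)^2\le\rho^2\le1,\qquad |\mathbb Ef(m+\epsilon)|\le\frac{|m|}{2s_1^2}\quad\text{for }|m|\le\|f\|_\infty .$$
*Let $\mathbb P_f$ be the stationary law of the data. Let $\mathbb Q$ make $\mathbb Y_0,\dots,\mathbb Y_T$ i.i.d. $N(0,\sigma^2\Sigma)$, where $\Sigma=I+\rho^2WW^\top$. Then the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_f\|\mathbb Q)\le CT\ln\det\Sigma$.*

*Proof.* The stationary law exists by Doeblin's condition. Here $m_t=Wf(\mathbb Y_{t-1})$ has entries bounded by $\|f\|_\infty$. For $0\preceq A\preceq I$, conditional independence gives
$$\mathbb E\,m_t^\top Am_t\le\rho^2\operatorname{tr}(W^\top AW)+(4s_1^2)^{-1}\mathbb E\|m_{t-1}\|^2 .$$
With $A=I$, stationarity gives $\mathbb E\|m_t\|^2\le2\rho^2\|W\|_F^2$. With $A=\Sigma^{-1}$, the inequality $1+\rho^2s_k^2\le2s_1^2$ then gives
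$$\mathbb E\,m_t^\top\Sigma^{-1}m_t\le2\sum_k\frac{\rho^2s_k^2}{1+\rho^2s_k^2}\le2\ln\det\Sigma .$$
Condition on $\mathbb Y_{-1}$. Convexity, the chain rule and $\operatorname{tr}\Sigma^{-1}\le N$ yield
$$\mathrm{KL}(\mathbb P_f\|\mathbb Q)\le\tfrac12\sum_{t=0}^T\big(\ln\det\Sigma+\sigma^{-2}\mathbb E\,m_t^\top\Sigma^{-1}m_t\big).\qquad\square$$

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

The first-order condition for (2) is
$$X_t^*a_t+\lambda(v_t-v_{t-1})=\pi_t\phi$$
for a scalar $\pi_t$. Taking the inner product with $v_t$ and summing gives $\sum_{s\le t}\pi_s=S_t$. Taking it with $\theta$ and summing up to $\tau$ gives
$$
\widehat f_\ell(y)-\langle\phi,\theta\rangle=S^{-1}\Big(\sum_{t\le\tau}a_t^\top\mathcal E_t-\lambda\langle v_\tau,\theta\rangle\Big).
$$
By Lemma 1, $\lambda|\langle v_\tau,\theta\rangle|\le C\sqrt{\lambda S}$. Lemmas 4 and 5 therefore give, at each grid point and for $1\le x\le\ln n$,
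$$
\mathbb P\Big(\mathcal A,\ |\widehat f_\ell(y)-f_\ell(y)|>Ch^\mu+C\frac{\lambda+x}{\sqrt{\lambda nh}}\Big)\le Ce^{-x}+\frac{C\ln^5n}{nh}. \tag{9}
$$
There are $O(1/h)$ grid points, and $nh^2\ge n^{(2\mu-1)/(2\mu+1)}$. At $x=\ln n$, the sum of the right side of (9) over the grid thus tends to zero. The error on each interpolation interval is at most $Ch^\mu$ plus $C$ times the largest error at its interpolation points. As $\varepsilon$ is arbitrary, (ii) follows.

For (i), let $E_y=|\widehat f_\ell(y)-f_\ell(y)|/h^\mu$. The same union bound shows that $\mathbb P(\mathcal A,\ \max_yE_y>C\ln n)\to0$. Integrating (9) gives $\mathbb E[\mathbf 1_{\mathcal A}\min(E_y,C\ln n)^2]\le C$. Hence $h\sum_yE_y^2=O_p(1)$, which proves (i). □

### B.2 Proof of Theorem 2

We use two standard results (Tsybakov, 2009, Chapter 2). By Fano's inequality, if $\mathcal M\ge16$ laws each have divergence at most $\frac14\ln\mathcal M$ from a common law, every test among them has maximal error probability at least $1/2$. By the Varshamov–Gilbert bound, for $J\ge8$ there are at least $2^{J/8}$ subsets of $\{1,\dots,J\}$ whose pairwise symmetric differences have size at least $J/8$.

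*Construction.* Split $[0,1]$ into $J$ equal cells, and each cell into $k+2$ subcells of length $w=1/(J(k+2))$ with left endpoints $y_{il}$. Fix $\Phi\in C_c^\infty(0,1)$ with $\sup|\Phi|=1$, and put
$$\varphi_i(y)=c_1w^\mu\sum_{l=1}^{k+2}x_{il}\,\Phi\big((y-y_{il})/w\big).$$
Choose the coefficients so that $\max_l|x_{il}|=1$, $\int\varphi_i=0$, and $\int\varphi_i\mathsf h_lg=0$ for $0\le l<k$. This is possible because there are $k+1$ homogeneous equations in $k+2$ unknowns.

Let $f$ be a sum of distinct $\varphi_i$, and take $c_1\le\min(1,\sigma/2)$ small. Then $f(0)=0$ and the $C^\mu$ norm of $f$ is at most $R$. If $\mu\ge1$, its Lipschitz constant is less than one. Fact 4 gives $|\mathbb Ef(m+\epsilon)|\le2(2J^\mu)^{-k}|m|$ for $|m|\le\|f\|_\infty$. So Lemma 6 applies whenever
$$
(2J^\mu)^k\ge4s_1^2. \tag{10}
$$
We obtain two families.

- **Family I** consists of the sums indexed by the Varshamov–Gilbert subsets. Since they integrate to zero, they are separated by $cJ^{-\mu}k^{-\mu-1/2}$ in $\|\cdot\|_\circ$. We may take $\rho=J^{-\mu}$.
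- **Family II** consists of $\varphi_1,\dots,\varphi_J$. They are separated by $c_1w^\mu$ in $\|\cdot\|_\infty$. Since $g$ is bounded, we may take $\rho^2=CJ^{-2\mu-1}$ for large $J$.

*Application.* Let $\ell=1$ and $k=4$. By Lemma 6, the divergences are at most $C\bar n_1\rho^2$. Take $J=\lceil C_1\bar n_1^{1/(2\mu+1)}\rceil$ for Family I, and $J=\lceil C_1(\bar n_1/\ln\bar n_1)^{1/(2\mu+1)}\rceil$ for Family II.

As $\mu>1/2$, both choices give $J^{4\mu}\ge\bar n_1\ge s_1^2$ for large $\bar n_1$, so (10) holds. For large $C_1$, the divergences are at most $\frac14\ln\mathcal M$, and Fano's inequality gives both bounds.

For $\ell=2$, take $f_1=0$ and $f_2=f$. Lemma 6 and the argument above do not use the zero diagonal of $W$, so they apply with $I$ in place of $W$. □

### B.3 Proof of Theorem 3

Write $\delta=\delta_*$.

(i) The proof has four steps. Throughout, $NT$ is large.

*Step 1: choice of singular directions.* The singular values below one contribute at most $2T\delta^2\mathcal I$ to the left side of (3). For the others, use $\ln(1+\delta^2s_k^2)\le C\Lambda\min(1,\delta^2s_k^2)$ and $\sum_kx_k\le(1+\ln N)\max_kkx_k$. This gives
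$$\delta^{-1/\mu}\le2T\delta^2\mathcal I+C\Lambda^2T\max_{r:\,s_r\ge1}r\min(1,\delta^2s_r^2).$$
If the first term is the larger and $\mathcal I\ge\Lambda$, then Assumption 3(b) holds and Theorem 1(i) gives error $O_p(\delta)$. In every other case there is an $r$ such that, with $n=Tr$,
$$
s_r\ge1,\qquad \delta^{-1/\mu}\le C\Lambda^2n\min(1,\delta^2s_r^2). \tag{11}
$$
When the first term is the larger and $\mathcal I<\Lambda$, the choice $r=1$ works.

Put $J=\lfloor\delta^{-1/\mu}\Lambda^{-9}\rfloor$. If $J<\Lambda$, the zero estimator has error at most $C\delta\Lambda^{10\mu}$. Assume therefore that $J\ge\Lambda$.

Let $O$ and $V$ hold the first $r$ left and right singular vectors of $W$. In this proof, put $Q=\operatorname{diag}(s_1^{-1},\dots,s_r^{-1})O^\top$. Then $QW=V^\top$ and $\|Q\|\le1$.

*Step 2: a sieve estimator.* Consider functions that vanish outside $[-\lceil\Lambda\rceil,\lceil\Lambda\rceil]$ and are polynomials of degree at most $\lceil\Lambda\rceil$ on each cell $[i/J,(i+1)/J)$. Identify them with their coefficients in the orthonormal Legendre basis. Let $\theta^J$ consist of the Lebesgue $L^2$ projections of $f_1$ and $f_2$ on this space, together with $\gamma$.

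Take $K=CJ\Lambda^2$, which bounds the dimension of $\theta^J$. By (11),
$$
K\le Cn\Lambda^{-5},\qquad K\Lambda/s_r^2\le CnJ^{-2\mu}. \tag{12}
$$

Let $\widehat f_2$ be the estimator of Theorem 1(i), computed on $\mathcal U$. Let $\tilde\theta=(\tilde f_1,\tilde f_2,\tilde\gamma)$ minimize $\sum_t\|Q(\mathbb Y_t-X_tu)\|^2$ over the sieve, subject to
$$\|u\|\le\Lambda,\qquad \|u_2-\widehat f_2\|_{L^2(\mathcal U)}\le\Lambda J^{-\mu},$$
where $\|u\|$ is now the Euclidean norm of the coefficients. Since $J^{-\mu}\ge\delta\ge(NT)^{-\mu/(2\mu+1)}$, the point $\theta^J$ is feasible with probability tending to one.

Each projection residual $e$ satisfies, for $m$ in the bounded range of the conditional means,
$$\mathbb Ee(m+\epsilon)^2\le C\Lambda J^{-2\mu},\qquad |\mathbb Ee(m+\epsilon)|\le1/(NT).$$
The first bound follows by comparison with Taylor polynomials of $f_\ell$. For the second, $e$ is orthogonal on each cell to the Taylor polynomial of $g(\cdot-m)$ of degree $\lceil\Lambda\rceil$. Its remainder is at most $(C/J)^{\Lambda}$, because $\sup|g^{(k)}|\le C^kk!$. In both bounds the Gaussian tails contribute $O(e^{-c\Lambda^2})$.

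Conditional independence, together with $\|QW\|_F^2+\|Q\|_F^2\le2r$, now gives
$$\mathbb E\sum_t\|QX_t(\theta-\theta^J)\|^2\le Cn\Lambda J^{-2\mu}.$$

Put $\Delta=\tilde\theta-\theta^J$, $\eta=(NT)^{-2}$ and $\|\Delta\|_*^2=\sum_t\|QX_t\Delta\|^2+\eta\|\Delta\|^2$. The coordinates of $Q\mathcal E_t$ are independent Gaussians with variance at most $\sigma^2/s_r^2$. All design entries are bounded by a power of $NT$, so the log-determinant in Fact 3 is at most $CK\Lambda$. Comparing the criterion at $\tilde\theta$ and $\theta^J$ gives
$$\|\Delta\|_*^2\le\|\Delta\|_*\,O_p\big(\sqrt{K\Lambda}/s_r+\sqrt{n\Lambda}\,J^{-\mu}\big)+4\eta\Lambda^2 .$$
By (12),
$$
\|\Delta\|_*=O_p\big(\sqrt{n\Lambda}\,J^{-\mu}\big). \tag{13}
$$

*Step 3: removing the conditional means.* Use the splitting with $M$ larger than every $|m_{jt}|$. The term $C/M$ in Lemma 2 is then absent.

Let $\Psi$ be a vector of orthonormal basis functions, under the uniform law on $\mathcal U$, for the restrictions of sieve functions that have mean zero. Then $\|\Psi(y)\|^2\le K$ if the constant in $K$ is large enough. Let $\Psi_t$ have rows $\Psi(U_{jt})^\top$, let $\boldsymbol\Psi$ stack the $\Psi_t$, and put $\Xi_t=\operatorname{diag}(\xi_{jt})$. If $x_\ell$ holds the coordinates of the centered restriction of $\Delta_\ell$ to $\mathcal U$, then
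$$QX_t\Delta=\bar A_t\Delta+\Gamma_tx_1+\Gamma_t'x_2,$$
where $\bar A_t=Q\bar X_t$, $\Gamma_t=V^\top\Xi_t\Psi_t$ and $\Gamma_t'=Q\Xi_t\Psi_t$. Let $\Gamma$ and $\Gamma'$ stack these blocks.

For $z=(z_1,\dots,z_T)\in\mathbb R^{rT}$, define the seminorm $[z]$ by
$$[z]^2=\min_u\Big\{\sum_t\|\bar A_tu+z_t\|^2+\eta\|u\|^2\Big\}.$$
Then $[z]\le\|z\|$, and
$$
\|\Delta\|_*\ge[\Gamma x_1]-\|\Gamma'x_2\|. \tag{14}
$$
Put $H_t=\eta I+\sum_{s\le t}\bar A_s^\top\bar A_s$ and $\Omega_t=(I+\bar A_tH_{t-1}^{-1}\bar A_t^\top)^{-1}$. Completing the square one period at a time gives the recursive residual identity (Brown et al., 1975)
$$[z]^2=\sum_t\Big\|\Omega_t^{1/2}\Big(z_t-\bar A_tH_{t-1}^{-1}\sum_{s<t}\bar A_s^\top z_s\Big)\Big\|^2 .$$
Thus $[\Gamma x]=\|(F-\widehat F)x\|$, where $F$ stacks the blocks $\Omega_t^{1/2}\Gamma_t$ and the $t$th block of $\widehat F$ is $\mathcal G_t$-measurable. Both $\|F\|$ and $\|F-\widehat F\|$ are at most $\|\Gamma\|$, so $\|\widehat F\|\le2\|\Gamma\|$. As in Lai and Wei (1982),
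$$
\sum_t\operatorname{tr}(I-\Omega_t)\le\sum_t\ln\det\Omega_t^{-1}=\ln\det(H_T/\eta)\le CK\Lambda. \tag{15}
$$

*Step 4: a lower bound on $[\Gamma x]$.* Order the pairs $(j,t)$ by time and then by node. Let $A$ have at most $NT$ rows, with its $(j,t)$th column determined before $U_{jt}$ is drawn. For nonrandom $a_1,a_2$, Fact 2 gives
$$
\mathbb P\big(\|A\boldsymbol\Psi\|>C\Lambda(a_1+\sqrt K a_2),\ \|A\|_F\le a_1,\ \|A\|\le a_2\big)\le1/(NT). \tag{16}
$$
Indeed, the increments are at most $\sqrt Ka_2$, and the two conditional variations are at most $a_1^2$ and $Ka_2^2$. The following bounds hold with probability tending to one.

First, (16) and (12) give $\|\Gamma\|+\|\Gamma'\|\le C\Lambda\sqrt n$.

Second, $\widehat F^\top F=A\boldsymbol\Psi$ with $A=\widehat F^\top\operatorname{diag}(\Omega_t^{1/2}V^\top\Xi_t)$. This matrix has predictable columns, at most $K$ rows, and norm at most $C\Lambda\sqrt n$. By (16), $\|\widehat F^\top F\|\le C\Lambda^2\sqrt{Kn}$.

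Third, $F^\top F=\boldsymbol\Psi^\top D\boldsymbol\Psi$ with $D=\operatorname{diag}(\Xi_tV\Omega_tV^\top\Xi_t)$. We have $0\preceq D\preceq I$ and $\operatorname{tr}D\le n$. Lemma 2 with $b_j=(VV^\top)_{jj}$, together with (12) and (15), gives $\operatorname{tr}D\ge pn/8$. Fact 2, with increments at most $K$ and variation at most $Kn$, shows that the diagonal of $D$ contributes $(\operatorname{tr}D)I$ up to an error of norm $C\Lambda\sqrt{Kn}$.

Let $D^-$ be the strictly lower triangular part of $D$. Repeated bisection of each block writes it as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $D$ with disjoint rows and columns. Hence $\|D^-\|\le C\Lambda$, while $\|D^-\|_F\le\sqrt n$. By (16) and (12), $\|D^-\boldsymbol\Psi\|\le C\Lambda\sqrt n$. The rows of $D^-\boldsymbol\Psi$ are predictable, so a further application of (16) gives
$$\|(D^-\boldsymbol\Psi)^\top\boldsymbol\Psi\|\le C\Lambda^2\sqrt{Kn}.$$

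By (12), $\Lambda^2\sqrt{Kn}=o(n)$. Combining these bounds, for all $x$,
$$[\Gamma x]^2\ge\|Fx\|^2-2\|\widehat F^\top F\|\,\|x\|^2\ge(pn/16)\|x\|^2 .$$
The constraint on $u_2$ gives $\|x_2\|\le C\Lambda J^{-\mu}$. So (13) and (14) yield $\|x_1\|=O_p(\Lambda^2J^{-\mu})$. Therefore
$$\|\tilde f_1-f_1\|_\circ\le C\|x_1\|+CJ^{-\mu}=O_p(\delta\Lambda^{2+9\mu}).$$

(ii) Use Family I of Section B.2 with $k=\lceil\log_2(4N)\rceil$ and $J=\lceil C_1\delta^{-1/\mu}\rceil$. Then (10) holds and $\rho=J^{-\mu}\le\delta$. By Lemma 6 and (3), the divergences are at most $C\delta^{-1/\mu}\le CJ/C_1$. Since $\delta\le2$, a large constant $C_1$ ensures both $J\ge32$ and the condition of Fano's inequality. The separation is at least $cJ^{-\mu}k^{-\mu-1/2}\ge c\,\delta\Lambda^{-\mu-1/2}$. □
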